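# How much prediction-set width can be certified as irreducible? A sharp $n\log n$ barrier for every model class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide prediction set may reflect a weak model or an unpredictable outcome. Separating the two requires a lower confidence bound on the best achievable width. The general impossibility results for such bounds use the birthday bound and leave open the range between $n$ and $n^2$, where $n$ is the sample size. This paper locates the barrier once a certificate must tolerate a fraction $\rho$ of contaminated records. For every model class, bounded loss and data law, no distribution-free certificate can remain above the optimum computed in sample on slightly more than
$$N^*=\frac{1-\rho}{\rho}\,n\log(n\rho)$$
records. The threshold is exact, including its leading constant. A finite-sample version shows that, at fixed accuracy, the plug-in estimator of any total-variation Lipschitz functional is within a logarithmic factor of the optimal sample size. It also shows that $r$ reports at each of $n$ covariate values do no better than the plug-in rule with order $r\min\{r,\log(nr)\}$ reports, for every family of permitted sets.

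## 1. Introduction

An agency that receives a valid injury prediction spanning four of five severity categories must decide whether a better model could narrow it. Any fitted model bounds the best achievable width from above. The decision needs a bound from below.

Rafe and Das (2026) formalize this quantity as a width floor in their CHOIR framework. They show that no distribution-free procedure certifies it at a particular law with non-atomic covariates, and they obtain a weaker floor from a declared reporting channel. Their impossibility proof needs a sample without repeated covariate patterns, whereas their motorcyclist records contain four repeated pairs. It also concerns all measurable predictors, whereas an agency works within a model class.

One lower bound is always available. The best value achieved on the observed records is optimistic, so it certifies the population optimum from below, up to sampling error. This paper asks how far any method can improve on it.

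The question has three parts. RQ1 asks how large a hypothetical sample an optimal certificate can emulate. RQ2 asks whether the answer extends from width floors to arbitrary functionals. RQ3 asks how much a declared channel or repeated reports can add.

There are three corresponding contributions.

1. Theorems 3.10 and 3.12 identify $N^*$ as the exact universal threshold. It has order $n\log n$ at fixed $\rho$, and it approaches order $n^2$ as $\rho$ approaches $1/n$.
2. Corollary 3.15 bounds the gain from bias correction for every Lipschitz functional, with no symmetry, additivity or convexity assumption.
3. Corollary 3.13 shows that the channel floor of CHOIR cannot be robustly improved when patterns rarely repeat among $N^*$ records. Theorem 3.16 bounds the value of repeated reports for each family of sets.

Section 2 reviews earlier work, and Section 3 develops the guarantees. Sections 4 and 5 discuss their meaning and limits. Appendix A holds the longer proofs.

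## 2. Related work

### 2.1 Hardness of distribution-free lower bounds

The width floor is the value of the level-set problem of Sadinle et al. (2019). Its non-certifiability follows the indistinguishability argument of Barber (2020).

The closest general result is Theorem 4 of Müller et al. (2025). A valid lower bound on model-class risk, with error level $\zeta$, exceeds the minimum empirical risk on $N$ records with probability at most $\zeta+n^2/(2N)$. Their Theorem 6 shows that $n^2$ cannot be reduced at an unperturbed law. Between $n$ and $n^2$, they find that the answer depends on the class.

### 2.2 Functional estimation on large alphabets

For entropy and support size, optimal estimators save a logarithmic factor over the plug-in rule (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016, 2019). Hao and Orlitsky (2020) emulate a logarithmically larger sample for additive functionals, and Valiant (2011) gives a canonical tester for continuous symmetric properties. Canonne et al. (2022) determine the cost of tolerance in identity testing up to a logarithm. Blais et al. (2021) transfer support-size lower bounds to Boolean function classes.

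The Poissonized moment matching used below comes from this literature. The damped series estimator is in the tradition of Orlitsky et al. (2016), and bounding Poisson mixtures by analytic continuation is also used by Polyanskiy and Wu (2019).

### 2.3 Repeated labels and polynomial approximation

Ahdritz et al. (2025) use repeated labels to separate sources of uncertainty. For populations of scalar means, rates involving $1/r$ and $(r\log n)^{-1/2}$ appear in Vinayak et al. (2019) and Liu (2027).

Zhandry (2012) relates polynomial degree to resampling with a cubic loss. Bun et al. (2018) obtain square-root degree bounds for particular distribution problems from exponentially decaying dual witnesses. The weight in the proof of Theorem 3.14 plays a similar role.

### 2.4 The gap

Resampling arguments apply to every class but stop at $n^2$. Moment arguments reach $n\log n$ but are built for particular functionals. This paper moment-matches the weights of a resample and draws its locations from the law under study. Concavity then compares any such resample with the ordinary empirical law. To the author's knowledge, the resulting universal bounds and the exact threshold are new.

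## 3. Framework and guarantees

Following Rafe and Das (2026), headings mark each result as established, adapted, specialized or derived.

### 3.1 Setup, notation, and standing assumptions

Records take values in a standard Borel space. For i.i.d. records $W_i\sim P$ and a probability vector $w$, write $\hat P_w=\sum_iw_i\delta_{W_i}$. Write $\hat P_N$ for equal weights on $N$ records. Functionals are assumed measurable at the random laws constructed below. The symbols $c,C$ denote positive constants that may change from line to line.

| Symbol | Meaning |
|---|---|
| $\Phi,\ \Lambda$ | floor functional and its scale |
| $I_N(P)=\mathbb E\,\Phi(\hat P_N)$ | expected in-sample floor |
| $\mathcal U_\rho(P)$ | all laws $(1-\rho)P+\rho R$, with $R$ arbitrary |
| $N^*$ | $(1-\rho)\rho^{-1}n\log(n\rho)$ |
| $g_j(x)$ | Poisson probability $e^{-x}x^j/j!$ |

**Definition 3.1 (Floor functional).** A floor functional has the form
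$$\Phi(P)=\max_{0\le\tau\le1}\Phi_\tau(P),\qquad \Phi_\tau(P)=\inf_{f\in\mathcal F}\mathbb E_P\,\ell_{f,\tau}(W).$$
The losses are uniformly bounded, have oscillation at most $\Lambda$ in $W$, and are $\Lambda$-Lipschitz in $\tau$.

Each $\Phi_\tau$ is concave. Both $\Phi_\tau$ and $\Phi$ are $\Lambda$-Lipschitz in total variation $d_{\rm TV}$. Model-class risk is the case without $\tau$.

For prediction sets, let $W=(X,Z)$ with $Z\in\mathcal Y$ and $|\mathcal Y|=K\ge2$. Let $\mathcal F$ be any class of set-valued predictors containing the constant $\mathcal Y$. The *width floor* is the infimum of $\mathbb E|f(X)|$ over randomized mixtures from $\mathcal F$ with coverage at least $1-\alpha$. It is a floor functional with $\Lambda=2K/\alpha$ and
$$\ell_{f,\tau}(x,z)=|f(x)|+\frac{\tau K}{\alpha}\bigl(\mathbf 1\{z\notin f(x)\}-\alpha\bigr).\tag{1}$$
Indeed, the attainable pairs of size and coverage form a convex set, and $\mathcal Y$ is strictly feasible, so Lagrange duality applies. Multipliers above $K/\alpha$ give a negative dual value and can be discarded.

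**Definition 3.2 (Lower certificate).** Fix $\zeta\in(0,1)$. A possibly randomized statistic $\hat L$ of $n$ records is a lower certificate if $\mathbb P_P\{\hat L\le\Phi(P)\}\ge1-\zeta$ for every $P$.

**Assumption 3.3 (Regime).** The constants $\varepsilon,\bar\rho\in(0,1)$ are fixed, $\rho=\rho_n\le\bar\rho$, and $n\rho\to\infty$.

All $o(1)$ terms are uniform over the record space, the law, the functional and the certificate.

### 3.2 What the in-sample floor certifies

**Lemma 3.4 (Weighted samples; *adapted*).** For every probability vector $w$ of length $N$,
$$\mathbb E\sup_\tau\bigl|\Phi_\tau(\hat P_w)-\mathbb E\Phi_\tau(\hat P_w)\bigr|\le2\Lambda\|w\|_2^{2/3},\tag{2}$$
$$\mathbb E\Phi_\tau(\hat P_w)\le\mathbb E\Phi_\tau(\hat P_N)\le\Phi_\tau(P).\tag{3}$$

*Proof.* Bounded differences give $\operatorname{Var}\Phi_\tau(\hat P_w)\le\Lambda^2\|w\|_2^2/4$. A grid of $J$ midpoints in $[0,1]$ therefore bounds the left side of (2) by $\Lambda\sqrt J\|w\|_2/2+\Lambda/J$. Take $J=\lceil\|w\|_2^{-2/3}\rceil$.

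The cyclic shifts of $w$ average to the uniform vector, and each gives a measure with the same distribution as $\hat P_w$. Concavity gives the first inequality in (3). Jensen's inequality gives the second. ∎

**Proposition 3.5 (The plug-in certificate; *adapted*).** The statistic $\Phi(\hat P_n)-2\Lambda n^{-1/3}/\zeta$ is a lower certificate. At every $P'\in\mathcal U_\rho(P)$ it is at least $I_n(P)-\Lambda\rho-\Lambda\,o_{\mathbb P}(1)$.

*Proof.* Validity follows from (2), (3) and Markov's inequality. By (2), the statistic concentrates at $I_n(P')$. Coupling the samples record by record gives $|I_n(P')-I_n(P)|\le\Lambda\rho$. ∎

### 3.3 Hiding a population behind a finite sample

**Definition 3.6 (Marked Poisson law).** Let $\nu$ be a finitely supported finite measure on $[0,\infty)$, and let $\lambda>0$. Draw a Poisson process $(x_i)$ on $(0,\infty)$ with intensity $\lambda\nu(dx)/x$, and independent marks $W_i\sim P$. Set
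$$\tilde Q=\nu(\{0\})P+\lambda^{-1}\sum_ix_i\delta_{W_i},\qquad Q=\tilde Q/|\tilde Q|,$$
where $|\cdot|$ denotes total mass. If $\tilde Q=0$, set $Q=P$.

The associated sample contains $\mathrm{Poi}(x_i)$ copies of each $W_i$ and $\mathrm{Poi}(\lambda\nu(\{0\}))$ fresh draws from $P$, in random order. The copies of one mark form a cluster. Each fresh draw is a cluster of size one.

**Lemma 3.7 (Cluster counts; *adapted*).** Let $M$ be the size of the associated sample, and let $V_j$ count its clusters of size $j\ge1$.

(i) Given $(x_i,W_i)_i$ and $M$, the sample is i.i.d. from $Q$.

(ii) The $V_j$ are independent Poisson variables with means $m_j=(\lambda/j)\int g_{j-1}\,d\nu$.

(iii) Given $(V_j)$, the law of the sample does not depend on $\nu$.

*Proof.* Conditionally on $(x_i,W_i)_i$, the sample is a Poisson process with intensity $\lambda\tilde Q$, which gives (i). Poisson marking and $g_j(x)/x=g_{j-1}(x)/j$ give (ii), with the fresh draws supplying the contribution of $x=0$. Each cluster carries an independent mark from $P$, which gives (iii). ∎

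The next lemma uses the classical spectral description of Gauss and Gauss–Radau quadrature (Golub and Meurant, 2010).

**Lemma 3.8 (A free and a tied chain; *specialized*).** Let $a>0$ and $\theta\in(0,1)$, and let $k$ be an integer with $\theta\le2k(1-\theta)$. There are finitely supported probability measures $\mu_0,\mu_1$ on $[0,a]$, with equal moments through order $2k$, such that $\mu_1(\{0\})=0$ and
$$\mu_0(\{0\})=1-\theta,\qquad \int\frac{d\mu_1}{x}=\frac{1-\theta}{\theta}\,\frac{4k(k+1)}a,\qquad \int x\,d\mu_b=\frac{a\theta}{4k(1-\theta)}.$$

*Proof.* Put $\kappa=a\theta/(4k)$ and $D=\operatorname{diag}(1-\theta,\theta/k,\dots,\theta/k)$, indexed by $0,\dots,k$. Let $B_0$ be $\kappa$ times the Laplacian of the path on these indices, and let $B_1=B_0+\kappa e_ke_k^\top$. Define $\mu_b$ as the spectral measure of $A_b=D^{-1/2}B_bD^{-1/2}$ at $e_0$.

Both matrices are positive semidefinite. Gershgorin's theorem for $D^{-1}B_b$ bounds their eigenvalues by $a$.

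They are tridiagonal and differ only in entry $(k,k)$. A closed walk from $0$ needs $2k+1$ steps to use that entry. Hence $(A_0^j)_{00}=(A_1^j)_{00}$ for $j\le2k$, and the first moment is $\kappa/(1-\theta)$.

The kernel of $A_0$ is spanned by the unit vector $(D_{ii}^{1/2})_i$, which gives $\mu_0(\{0\})=1-\theta$. Finally, $B_1$ is positive definite, and $B_1v=e_0$ is solved by $v_i=(k+1-i)/\kappa$. Thus $(A_1^{-1})_{00}=(1-\theta)(k+1)/\kappa$. ∎

**Theorem 3.9 (Contamination hides resampling; *derived*).** Under Assumption 3.3, let $N\ge(1+\varepsilon)N^*$. For every $P$ there are random laws $Q_0,Q_1$ with the following properties.

(i) $Q_0\in\mathcal U_\rho(P)$ almost surely.

(ii) $Q_1=\hat P_w$, where $w$ has length $N$, is independent of the records, and satisfies $\|w\|_2=o(1)$ almost surely.

(iii) $d_{\rm TV}(\mathbb EQ_0^{\otimes n},\mathbb EQ_1^{\otimes n})=o(1)$.

The proof is in Appendix A. The contamination in $Q_0$ consists of finitely many atoms drawn from $P$ itself, so it can be read as duplication of ordinary records.

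### 3.4 The barrier for every model class

**Theorem 3.10 (Universal barrier; *derived*).** Under Assumption 3.3, let $N\ge(1+\varepsilon)N^*$. There is a sequence $\eta_n\to0$ with the following property. For every floor functional, lower certificate $\hat L$ and law $P$, some $P'\in\mathcal U_\rho(P)$ satisfies
$$\mathbb P_{P'}\bigl\{\hat L\le I_N(P)+\Lambda\eta_n\bigr\}\ \ge\ 1-\zeta-\eta_n.\tag{4}$$

*Proof.* Take $Q_0,Q_1$ from Theorem 3.9 and condition on $w$. By (3), $\mathbb E\Phi_\tau(\hat P_w)\le I_N(P)$ for every $\tau$. By (2), $\Phi(Q_1)\le I_N(P)+\Lambda\,o(1)$ with probability $1-o(1)$.

The certificate is valid at each realization of $Q_1$. The event in (4) therefore has probability at least $1-\zeta-o(1)$ under $\mathbb EQ_1^{\otimes n}$. By Theorem 3.9(iii), the same holds under $\mathbb EQ_0^{\otimes n}$. Some realization of $Q_0$ does at least as well as this average. ∎

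Proposition 3.5 and Theorem 3.10 bracket what can be certified throughout $\mathcal U_\rho(P)$. Up to vanishing terms, it lies between $I_n(P)-\Lambda\rho$ and $I_N(P)$.

**Corollary 3.11 (Interpolating classes; *derived*).** In the setting of Theorem 3.10, let $\Phi$ be a model-class risk with non-negative loss, and suppose $\Phi(\hat P_N)=0$ almost surely. Then some $P'\in\mathcal U_\rho(P)$ has $\mathbb P_{P'}\{\hat L>0\}\le\zeta+o(1)$, although $\Phi(P')\ge(1-\rho)\Phi(P)$.

*Proof.* We have $\Phi(Q_1)\le N\Phi(\hat P_N)=0$. Repeat the last paragraph of the preceding proof with the event $\{\hat L\le0\}$. The last claim follows from non-negativity of the loss. ∎

### 3.5 The leading constant cannot be improved

Let $\mathcal F_m$ contain the predictors that return $\mathcal Y$ except at no more than $m$ covariate values, where they return a singleton. If $P_X$ is non-atomic, the width floor of this class is $K$, while $I_N(P)=1$ for all $N\le m$.

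**Theorem 3.12 (Sharpness; *derived*).** Under Assumption 3.3, let $m\le(1-\varepsilon)N^*$ and $u_0=\varepsilon(1-\bar\rho)/8$. For all large $n$, the width floor of $\mathcal F_m$ has a lower certificate such that, for every $P$ with non-atomic covariates,
$$\inf_{P'\in\mathcal U_\rho(P)}\mathbb P_{P'}\{\hat L\ge1+u_0\}\ \ge\ 1-o(1).$$

The proof is in Appendix A. Taking $m=N$ shows that (4) fails for $N\le(1-\varepsilon)N^*$. Thus $N^*$ is the exact threshold for a statement covering all classes.

### 3.6 Certification under a declared reporting channel

Let $P$ be the law of a latent pair $(X,Y)$. Suppose the report $Z$ is drawn from a known channel $M(\cdot\mid Y)$, independently of $X$ given $Y$. Averaging (1) over the channel makes the unrestricted width floor a floor functional of $P$.

The channel floor of Rafe and Das (2026, Section 3.7) is the width needed by a predictor that sees $Y$. Its dual form is
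$$\mathcal N^{\rm ch}(P)=\max_{0\le\tau\le1}\mathbb E\min_{S\subseteq\mathcal Y}\Bigl[|S|+\frac{\tau K}{\alpha}\bigl(M(S^c\mid Y)-\alpha\bigr)\Bigr].$$
Let $s_N$ be the probability that $X_1$ equals at least one of $X_2,\dots,X_N$.

**Corollary 3.13 (Optimality of the channel floor; *derived*).** In the setting of Theorem 3.10, let $\hat L$ use the reports and be valid for every latent law. At some $P'\in\mathcal U_\rho(P)$, with probability at least $1-\zeta-o(1)$,
$$\hat L\le\mathcal N^{\rm ch}(P)+\Lambda\bigl(s_N+o(1)\bigr).$$

*Proof.* The statistic is a randomized certificate based on latent records, so Theorem 3.10 applies. At each covariate value in a latent sample of size $N$, use the set that is optimal for the first latent label seen there. This loses at most $\Lambda$ on each record with a shared covariate, and nothing on the others. Hence $\mathbb E\Phi_\tau(\hat P_N)\le\mathcal N^{\rm ch}(P)+\Lambda s_N$ for every $\tau$. Apply (2). ∎

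For the identity channel, $\mathcal N^{\rm ch}=1-\alpha$. The corollary then gives a robust non-certifiability result at every law with $s_N\to0$.

### 3.7 Arbitrary Lipschitz functionals

Without concavity, the resample must be close to an equally weighted one. The next theorem achieves this in finite samples, and it also permits exact indistinguishability.

**Theorem 3.14 (Finite-sample resampling bound; *derived*).** For positive integers $r,k,N$, put
$$\Delta=\frac{73\,rk}N+\frac1{\sqrt N}.$$
For every $P$ there are random laws $Q_0,Q_1$, with $Q_1$ coupled to $\hat P_N$, such that
$$\mathbb E\,d_{\rm TV}(Q_0,P)\le\Delta,\qquad \mathbb E\,d_{\rm TV}(Q_1,\hat P_N)\le\Delta,\qquad d_{\rm TV}(\mathbb EQ_0^{\otimes r},\mathbb EQ_1^{\otimes r})\le2re^{-k}.$$
The last distance is zero when $k\ge r$.

The proof is in Appendix A.

**Corollary 3.15 (Universal near-optimality of the plug-in rule; *derived*).** Let $\Phi$ be any functional that is $1$-Lipschitz in total variation, and let $t>0$.

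(i) Suppose some estimator based on $n$ records has error at most $t$ with probability at least $3/4$ at every law. Then, for a universal constant $C$,
$$N\ge C\Bigl(\frac{n\log(en)}t+\frac1{t^2}\Bigr)\quad\Longrightarrow\quad\sup_P\mathbb E|\Phi(\hat P_N)-\Phi(P)|\le6t.$$

(ii) Suppose the record space is finite, and $\Phi$ is uniformly within $t$ of a polynomial of degree $r\ge1$. Then
$$\sup_P|I_N(P)-\Phi(P)|\le2t+\frac{146r^2}N+\frac2{\sqrt N}.$$

*Proof.* (i) Apply Theorem 3.14 with $r=n$ and $k=\lceil\log(40n)\rceil$. Choose $C$ so that $\Delta\le t/20$. Bounded differences give $\operatorname{Var}\Phi(\hat P_N)\le1/(4N)$. Each of the following events therefore has probability at least $0.95$:
$$d_{\rm TV}(Q_0,P)\le t,\qquad d_{\rm TV}(Q_1,\hat P_N)\le t,\qquad|\Phi(\hat P_N)-I_N(P)|\le t.$$

Under the $Q_0$ mixture, the estimator is within $2t$ of $\Phi(P)$ with probability at least $0.70$. Under the $Q_1$ mixture, it is within $3t$ of $I_N(P)$ with probability at least $0.65$. The mixtures differ by at most $0.05$, so these two events intersect. Thus $|I_N(P)-\Phi(P)|\le5t$, and the variance bound finishes the proof.

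(ii) Take $k=r$. The polynomial is the expectation of a function of $r$ draws, so it has the same mean at $Q_0$ and $Q_1$. The triangle inequality gives the bound $2t+2\Delta$. ∎

The logarithm in (i) is necessary, as the known savings for symmetric functionals show (Valiant and Valiant, 2011).

The square in (ii) is also necessary. With $T_r$ the Chebyshev polynomial, consider $\Phi(p)=\sum_z\{1-T_r(1-2p_z)\}/(2r^2)$. It has degree $r$ and is $2$-Lipschitz. At the uniform law on an alphabet whose size tends to infinity, $\Phi$ tends to $1$, while $I_N$ tends to $1-(r^2-1)/(3N)+O(r^4/N^2)$.

### 3.8 Repeated reports

Suppose each of $n$ independent covariate draws in $[0,1]$ receives $r$ conditionally independent reports. Predictors may depend arbitrarily on the covariate, but must take values in a given family $\mathcal C\ni\mathcal Y$, such as the contiguous intervals. If $\mu$ is the law of the conditional distribution $p(\cdot\mid X)$, the width floor is
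$$\mathcal N(\mu)=\max_{0\le\tau\le K/\alpha}\Bigl\{\tau(1-\alpha)+\int\varphi_\tau\,d\mu\Bigr\},\qquad\varphi_\tau(p)=\min_{S\in\mathcal C}\{|S|-\tau p(S)\}.$$

Let $\mu^{(N)}$ be the law of the empirical distribution of $N$ draws from $p\sim\mu$. The worst plug-in deficit is $\beta_N=\sup_\mu\{\mathcal N(\mu)-\mathcal N(\mu^{(N)})\}$. Let $\Gamma(n,r)$ be the infimum of $g$ for which some statistic lies in $[\mathcal N-g,\mathcal N]$ with probability at least $3/4$ under every law.

**Theorem 3.16 (The value of replication; *derived*).** Put $k=\min\{r,\lceil\log(20nr)\rceil\}$. For every family $\mathcal C$ and all $n,r,N$,
$$\beta_N-\frac{2K}\alpha\Bigl(\frac{73rk}N+\frac1{\sqrt N}\Bigr)\ \le\ \Gamma(n,r)\ \le\ \beta_r+\frac{4K}{\alpha\sqrt n}.$$

*Proof.* The function $\varphi_0$ is constant, and $\partial_\tau\varphi_\tau\in[-1,0]$. Integrating this derivative shows that, for the empirical law $\hat\mu$ of $J$ draws from any $\mu$,
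$$\mathbb E|\mathcal N(\hat\mu)-\mathcal N(\mu)|\le K/(2\alpha\sqrt J).\tag{5}$$

For the upper bound, apply (5) to the $n$ within-group empirical distributions, whose law is $\mu^{(r)}$. Subtract $2K/(\alpha\sqrt n)$ from the resulting estimate and use Markov's inequality. Concavity of $\varphi_\tau$ gives $\mathcal N(\mu^{(r)})\le\mathcal N(\mu)$, which completes the bound.

For the lower bound, draw $p\sim\mu$, apply Theorem 3.14 to $p$, and let $\xi_b$ be the resulting law of $Q_b$. Since $\varphi_\tau$ is $(K/\alpha)$-Lipschitz,
$$\mathcal N(\xi_0)-\mathcal N(\xi_1)\ge\mathcal N(\mu)-\mathcal N(\mu^{(N)})-2K\Delta/\alpha.$$
The laws of $n$ independent report groups under $\xi_0$ and $\xi_1$ differ by at most $1/10$.

Let $X$ be uniform. Split $[0,1]$ into $J$ equal cells, and give the cells independent conditional laws from $\xi_b$. As $J\to\infty$, the floor converges in probability to $\mathcal N(\xi_b)$ by (5). The sampled covariates occupy distinct cells with probability tending to one, so the two data mixtures differ by at most $1/10+o(1)$.

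If $\Gamma(n,r)<\mathcal N(\xi_0)-\mathcal N(\xi_1)$, thresholding the statistic would distinguish these mixtures with both errors at most $1/4+o(1)$. That is impossible. Taking the supremum over $\mu$ finishes the proof. ∎

## 4. Discussion

The birthday bound describes a fragile form of evidence. Certificates that reach $n^2$ can rely on seeing no repeats, and a few duplicated records remove that evidence. Theorems 3.10 and 3.12 measure what survives at each contamination level.

The Texas counts of Rafe and Das (2026) illustrate the difference. Four repeated pairs among 54,872 motorcyclist records suggest a collision probability near $2.7\times10^{-9}$. Repeats already occur at the observed sample size, so the birthday argument does not apply. At $\rho=0.05$, however, $N^*$ is about 8.3 million, and the same collision probability gives $s_{N^*}\le0.023$. These records thus appear to lie in the regime of Corollary 3.13. This calculation is only an illustration, since it treats an estimate as exact and ignores the asymptotic remainders.

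Repeated reports change the problem, but their benefit is also bounded. At fixed accuracy, and with polynomially many groups, no method saves more than a logarithmic factor over the plug-in rule in reports per group. With unlimited groups, the saving is at most quadratic.

## 5. Conclusion

For RQ1, the exact universal limit on a robust lower certificate is the in-sample optimum on $(1-\rho)\rho^{-1}n\log(n\rho)$ records. For RQ2, a logarithmic limit on bias correction holds for every total-variation Lipschitz functional. For RQ3, the declared channel floor is robustly unimprovable when patterns remain sparse at size $N^*$, and replication is limited by $r\min\{r,\log(nr)\}$.

The results have limits. Losses are bounded, and validity is required over all laws, including discrete ones. The unfavorable contamination depends on the certificate. The exact constant is asymptotic and refers to the worst class, so particular classes may permit a smaller gain. The constants in the finite-sample bounds are not optimized. Unbounded losses and exact constants for repeated reports remain open.

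## Appendix A. Deferred proofs

### Proof of Theorem 3.9

Fix a small $\gamma>0$, depending only on $\varepsilon$ and $\bar\rho$. Constants may depend on these three numbers. Set
$$L=\log(n\rho),\quad a=\lceil L^2\rceil,\quad k=\Bigl\lceil\tfrac12\sqrt{(1+\gamma)aL}\Bigr\rceil,\quad\theta=(1-2\gamma)\rho,\quad\lambda=(1+\gamma)n.$$
For large $n$, Lemma 3.8 supplies $\mu_0,\mu_1$. Apply Definition 3.6 to
$$\nu_b=\mu_b+\frac{\gamma\rho}{3a}\sum_{i=1}^{3a}\delta_i.$$

**Step 1. The shape of the two laws.** For $b=0$, the coefficient of $P$ in $\tilde Q$ is $1-\theta$. The remaining mass has mean $(1-\gamma)\rho$ and variance
$$\lambda^{-1}\int x\,d\nu_0=O(\rho a/n)=o(\rho^2).$$
With probability $1-o(1)$ this mass is at most $\rho$, and then $Q_0\in\mathcal U_\rho(P)$.

For $b=1$, the coefficient of $P$ is zero. The number of atoms is Poisson with mean at most
$$\lambda\Bigl(\frac{1-\theta}\theta\,\frac{4k(k+1)}a+\gamma\rho\Bigr)\le(1+\varepsilon/2)N^*,$$
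provided $\gamma$ is small and $n$ is large. The total mass has mean at least one and variance $O(a/n)$. With probability $1-o(1)$, there are at most $N$ atoms and their total mass is at least $1/2$. On this event every normalized weight is at most $6a/n$. Padding with zero weights gives (ii).

**Step 2. The Poisson probabilities nearly agree.** Put $d_j=\int g_j\,d(\mu_0-\mu_1)$, and define the entire functions
$$G(x)=\sum_{j\ge0}\operatorname{sign}(d_j)g_j(x),\qquad H(x)=\frac{G(x)-G(0)}x.$$
For complex $x$, we have $\sum_j|g_j(x)|=e^{|x|-\operatorname{Re}x}$ and $g_j'=g_{j-1}-g_j$, with $g_{-1}=0$. Integrating $G'$ along $[0,x]$ gives $|H(x)|\le2e^{|x|-\operatorname{Re}x}$.

The ellipse with foci $0,a$ and parameter $e^t$ consists of the points $x=a\sin^2((\phi+it)/2)$. On it,
$$|x|-\operatorname{Re}x=2a\cos^2(\phi/2)\sinh^2(t/2)\le2a\sinh^2(t/2).$$
Bernstein's theorem states that a function analytic and bounded by $B$ inside this ellipse is approximated on $[0,a]$ by a polynomial of degree $q$ within $2Be^{-qt}/(e^t-1)$ (Trefethen, 2013, Theorem 8.2).

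Take $q=2k-1$ and $t=2k/a$. Since $t\to0$ and $at^4=O(1)$, there is a polynomial $H_q$ with
$$\sup_{[0,a]}|H-H_q|\le C(a/k)e^{-2k^2/a}.$$
Moment matching cancels $G(0)+xH_q(x)$. The first-moment formula in Lemma 3.8 therefore gives
$$\sum_j|d_j|=\int x(H-H_q)\,d(\mu_0-\mu_1)\le C\rho L\,e^{-(1+\gamma)L/2}.\tag{6}$$

**Step 3. The cluster counts nearly agree.** Write $\pi_{b,j}=\int g_j\,d\nu_b$. The common part of $\nu_b$ and Stirling's formula give $\pi_{b,j}\ge c\rho a^{-3/2}$ for $0\le j\le3a$.

For $x\le a$, the Poisson tail bound gives $\sum_{j>3a}g_j(x)\le x\sum_{j\ge3a}g_j(x)\le xe^{-a}$. Hence $\sum_{j>3a}|d_j|\le C\rho ae^{-a}$.

By Lemma 3.7(ii), the Hellinger bound for independent Poisson variables, and (6),
$$d_{\rm TV}(V^{(0)},V^{(1)})^2\le\sum_{j\ge1}\bigl(\sqrt{m_{0,j}}-\sqrt{m_{1,j}}\bigr)^2\le\lambda\sum_{j\ge0}\frac{d_j^2}{\pi_{0,j}+\pi_{1,j}}\le CL^5e^{-\gamma L}+Cae^{L-a}.$$
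The right side tends to zero. By Lemma 3.7(iii), the associated samples are also at distance $o(1)$.

**Step 4. Fixed sample size.** Each associated sample has mean size at least $(1+\gamma)n$ and size variance $O(na)$. It contains at least $n$ records with probability $1-o(1)$. Keeping the first $n$ and using Lemma 3.7(i) proves (iii).

Finally, condition on the events of Step 1. This changes each mixture by $o(1)$. The events depend only on $(x_i)$, so the marks remain i.i.d. and independent of the weights. No error bound depends on $P$. ∎

### Proof of Theorem 3.12

For a law $Q$, let $q_x$ be the atom masses of its covariate marginal. Let $u(Q)$ be the mass outside its $m$ largest atoms. The width floor is at least $1+u(Q)$. It therefore suffices to distinguish $u(Q)\le u_0$ from laws whose covariate atoms have total mass at most $\rho$.

**Step 1. A separating functional.** Choose $\gamma\in(0,1)$ with $(1-\varepsilon)/(1-\gamma)^3\le1-\varepsilon/2$. Put $\lambda=(1-\gamma)n$ and $\sigma^2=(1-\gamma)\log(n\rho)$, and define
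$$D(v)=(1-\rho)\cos v+\rho\,\frac{\sin v}v,\qquad\psi(y)=1-e^{-\gamma y}D\bigl(\sigma\sqrt{(1-\gamma)y}\bigr)^2,$$
$$\Psi(Q)=\sum_xq_x\psi(\lambda q_x).$$
Since $|D|\le1$, we have $(\gamma/2)\min(1,y)\le\psi(y)\le1$. In particular, $\Psi(Q)\le\rho$ when the atoms have total mass at most $\rho$.

Cauchy–Schwarz gives $D(v)^2\le(1-\rho)^2+\rho^2/v^2$. If $u(Q)\le u_0$, summing over the $m$ largest atoms yields
$$\begin{aligned}\Psi(Q)&\ge(1-u_0)(2\rho-\rho^2)-\frac{\rho^2m}{(1-\gamma)\sigma^2\lambda}\\&\ge\rho+\tfrac\varepsilon2\rho(1-\rho)-2u_0\rho\ \ge\ \rho(1+2u_0).\end{aligned}\tag{7}$$

**Step 2. An unbiased estimator.** Let $H_j$ be the Hermite polynomials with generating function $e^{2zs-s^2}$. Taking the even part at $s=i\sqrt y$ gives
$$\sum_jg_j(y)\,\frac{H_{2j}(z)}{H_{2j}(0)}=\cos(2z\sqrt y),\qquad H_{2j}(0)=\frac{(-1)^j(2j)!}{j!}.$$
Cramér's inequality states that $|H_j(z)|\le1.09\,2^{j/2}\sqrt{j!}\,e^{z^2/2}$ for real $z$ (Abramowitz and Stegun, 1964, 22.14.17). It bounds the ratio in the sum by $2\sqrt{2j+1}\,e^{z^2/2}$.

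The function $D$ is the characteristic function of a symmetric law on $[-1,1]$. Hence $D(v)^2=\mathbb E\cos(vU)$ for a random variable with $|U|\le2$. Set
$$h_j=(1-\gamma)^j\,\mathbb E\,\frac{H_{2j}(\sigma U/2)}{H_{2j}(0)}.$$
Then
$$h_0=1,\qquad\sum_jg_j(y)h_j=1-\psi(y),\qquad\sup_j(j+1)|h_j|\le Ce^{\sigma^2/2}.$$

Take a sample of size $\mathrm{Poi}(\lambda)$, and let $J_x$ count the occurrences of covariate $x$. Define
$$T=\lambda^{-1}\sum_{x:J_x\ge2}J_x(1-h_{J_x-1}).$$
The non-atomic part contributes nothing, and the atom counts are independent $\mathrm{Poi}(\lambda q_x)$ variables. The identity $jg_j(y)=yg_{j-1}(y)$ gives $\mathbb ET=\Psi(Q)$.

For $J\sim\mathrm{Poi}(y)$, both $\operatorname{Var}(J\mathbf 1\{J\ge2\})$ and $\mathbb P\{J\ge2\}$ are at most $Cy\min(1,y)$. Using the bound on $h_j$ and the lower bound on $\psi$,
$$\operatorname{Var}T\le\frac{Ce^{\sigma^2}}\lambda\,\Psi(Q)\le C\rho\,(n\rho)^{-\gamma}\,\Psi(Q).\tag{8}$$

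**Step 3. The certificate.** Draw the Poisson sample size independently of the data. Return $1+u_0$ if that size is at most $n$ and $T\le\rho(1+u_0)$. Return $1$ otherwise.

If $u(Q)>u_0$, both outputs are valid. If $u(Q)\le u_0$, then (7), (8) and Chebyshev's inequality bound the probability of the larger output by $C(n\rho)^{-\gamma}$. This is at most $\zeta$ for large $n$.

Under any $P'\in\mathcal U_\rho(P)$ we have $\Psi(P')\le\rho$. By (8), the larger output then has probability $1-o(1)$. ∎

### Proof of Theorem 3.14

If $\Delta\ge1$, take $Q_0=Q_1=P$. Otherwise put $h=r/N$ and $a=k/8$, so that $h\le a$.

**Step 1. Exact matching of small clusters.** Let $p$ be a polynomial of degree less than $k$, and put
$$S=\sup_{[0,a]}|p(x)e^{-x}|,\qquad f(x)=p(x)(1-x/a)^k.$$
Then $|f|\le S$ on $[0,a]$. Markov's inequality bounds the derivative of a degree-$q$ polynomial on $[0,a]$ by $2q^2/a$ times its supremum. Thus $|f(h)-f(0)|\le64khS$.

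Also $1-8h\le(1-h/a)^ke^h\le1$, so $|p(h)e^{-h}-f(h)|\le8hS$. Together these give
$$|p(h)e^{-h}-p(0)|\le72khS.$$

By the Hahn–Banach and Carathéodory theorems, there is a finitely supported signed measure $\omega$ on $[0,a]$, of total variation at most $72kh<1$, such that
$$p(h)e^{-h}-p(0)=\int p(x)e^{-x}\,d\omega$$
for every such $p$. Apply Definition 3.6 with $\lambda=r$ and
$$\nu_0=\delta_0+\omega_+,\qquad\nu_1=\delta_h+\omega_-.$$
The cluster means $m_1,\dots,m_k$ agree in the two constructions, and $m_1\ge r$.

Let $Q_b$ have the conditional law of $Q$ given $M=r$. By Lemma 3.7(i), the conditional law of the sample is $\mathbb EQ_b^{\otimes r}$.

**Step 2. Conditioning does not increase expected counts.** The compound Poisson recursion gives
$$s\,\mathbb P\{M=s\}=\sum_jjm_j\,\mathbb P\{M=s-j\}\ge r\,\mathbb P\{M=s-1\}.$$
Hence $\mathbb P\{M=s\}$ is non-decreasing for $s\le r$.

Let $R$ count the atoms of a specified origin and size that produce exactly $j\ge0$ copies. It is one of the independent Poisson components of the construction, so
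$$\mathbb E[R\mid M=r]=\mathbb E[R]\,\frac{\mathbb P\{M=r-j\}}{\mathbb P\{M=r\}}\le\mathbb E[R].\tag{9}$$

**Step 3. Indistinguishability.** Given $M=r$ and no cluster larger than $k$, the cluster counts have the same law in both constructions. By (9), the conditional probability of a larger cluster is at most
$$\sum_{j>k}m_j\le r\int\sum_{j\ge k}g_j\,d\nu_b\le\frac{2r\,a^k}{k!}\le2re^{-k}.$$
This probability is zero when $k\ge r$. Lemma 3.7(iii) gives the stated bound on the mixtures.

**Step 4. Proximity.** Let $E_b$ be the mass of $\tilde Q$ generated by the $\omega$ part of $\nu_b$. By (9), $\mathbb E[E_b\mid M=r]\le72rk/N$. Since $d_{\rm TV}(Q_0,P)\le E_0$, the first bound follows.

For $b=1$, the term $\delta_h$ generates $N'$ atoms of mass $1/N$. The number that produce no copy is $\mathrm{Poi}(Ne^{-h})$, independently of $M$. At most $r$ of them produce a copy, and $0\le N-Ne^{-h}\le r$. Therefore
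$$\mathbb E[\,|N'-N|\mid M=r]\le\sqrt N+r.$$

The marks of these atoms remain i.i.d. from $P$. Extend them to an infinite i.i.d. sequence, and let $\hat P_N$ use its first $N$ terms. The variation norm of $\tilde Q-\hat P_N$ is at most $|N'-N|/N+E_1$, and normalizing $\tilde Q$ moves it by no more than this amount. Total variation distance is half the variation norm, so
$$d_{\rm TV}(Q_1,\hat P_N)\le|N'-N|/N+E_1.$$
Taking conditional expectations completes the proof. ∎

## References

Abramowitz, M., Stegun, I.A., 1964. *Handbook of Mathematical Functions*. National Bureau of Standards.

Ahdritz, G., Gollakota, A., Gopalan, P., Peale, C., Wieder, U., 2025. Provable uncertainty decomposition via higher-order calibration. ICLR. arXiv:2412.18808.

Barber, R.F., 2020. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14.

Blais, E., Ferreira Pinto Jr., R., Harms, N., 2021. VC dimension and distribution-free sample-based testing. STOC.

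Bun, M., Kothari, R., Thaler, J., 2018. The polynomial method strikes back: tight quantum query bounds via dual polynomials. STOC.

Canonne, C.L., Jain, A., Kamath, G., Li, J., 2022. The price of tolerance in distribution testing. COLT.

Golub, G.H., Meurant, G., 2010. *Matrices, Moments and Quadrature with Applications*. Princeton University Press.

Hao, Y., Orlitsky, A., 2020. Data amplification: instance-optimal property estimation. ICML.

Jiao, J., Venkat, K., Han, Y., Weissman, T., 2015. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61.

Liu, Y., 2027. Replication counts for estimating a distribution of means. arXiv:2612.50815.

Müller, M.M., Luo, Y., Barber, R.F., 2025. Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765.

Orlitsky, A., Suresh, A.T., Wu, Y., 2016. Optimal prediction of the number of unseen species. *PNAS* 113.

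Polyanskiy, Y., Wu, Y., 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rafe, A., Das, S., 2026. CHOIR: heterogeneity-aware conformal prediction for crash injury severity across driver safety strata. arXiv:2609.11592.

Sadinle, M., Lei, J., Wasserman, L., 2019. Least ambiguous set-valued classifiers with bounded error levels. *Journal of the American Statistical Association* 114.

Trefethen, L.N., 2013. *Approximation Theory and Approximation Practice*. SIAM.

Valiant, G., Valiant, P., 2011. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC.

Valiant, P., 2011. Testing symmetric properties of distributions. *SIAM Journal on Computing* 40.

Vinayak, R.K., Kong, W., Valiant, G., Kakade, S., 2019. Maximum likelihood estimation for learning populations of parameters. ICML.

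Wu, Y., Yang, P., 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Wu, Y., Yang, P., 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

Zhandry, M., 2012. How to construct quantum random functions. FOCS.
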